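# CONVOLUTIONS INVERTED BY FINITELY MANY SHIFTED DERIVATIVES: A CLASSIFICATION OF THE COMPACTLY SUPPORTED KERNELS

Claude

*Autonomous unpublished manuscript*

Let a density with bounded support in $\mathbb R^d$ be observed after convolution with a known, compactly supported kernel. For the boxcar, the density is a finite sum of shifted derivatives of its image. We determine all kernels that admit such an inverse for every bounded support, without assuming any regularity. They are the kernels whose Laplace transform is an exponential sum divided by a polynomial, the coefficients of the sum being polynomials without a common complex zero. The order of the inverse is either independent of the support or grows linearly with its diameter. Among uniform distributions on convex bodies, only those on parallelepipeds qualify. On the line we also classify the real kernels for which shifted fractional derivatives suffice. Finally, we determine when the density can be consistently estimated at a point from the observations in finitely many polynomially shrinking windows with fixed centres.

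*AMS subject classifications:* 44A35, 45E10, 41A15, 62G07.
*Keywords and phrases:* deconvolution, irregular kernel, differential-difference operator, exponential spline, local estimation.

## 1 Introduction

Bounded measurement errors often have characteristic functions with real zeros, which obstruct deconvolution by division. For kernels like the boxcar, the wavelet-vaguelette decomposition of Donoho (1995) is not available either. Hall, Ruymgaart, van Gaans & van Rooij (2001) therefore work in the time domain. If $k$ is the boxcar, $f$ has bounded support and $g=k*f$, then $f=\mathcal Dg$ for an operator

$$(\mathcal Dg)(x)=\sum_{b\in S}\sum_{|\alpha|\le J}c_{b\alpha}(x)\,\partial^\alpha g(x-b),\qquad S\text{ finite}.\tag{1.1}$$

The adjoint of $\mathcal D$ turns a compactly supported wavelet into a fixed number of equally narrow functions, so that each wavelet coefficient of $f$ is estimated from the observations in a few small windows. Those authors construct $\mathcal D$ for step kernels and for splines with simple knots, and they raise the problem of classifying the inverses of convolutions in frequency-domain terms. Sums of shifted kernels also appear in Groeneboom & Jongbloed (2003), Delaigle & Meister (2011), Belomestny & Goldenshluger (2021) and Goldenshluger & Kim (2021). These later constructions are one-dimensional and rest on real zeros that lie in arithmetic progressions. We know of no earlier necessary condition for (1.1).

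In this paper we solve the classification problem for inverses of the form (1.1), in every dimension. Throughout, $k$ is a nonzero distribution on $\mathbb R^d$ with compact support $\Sigma$ of diameter $\Delta$, and $B_R$ is the open ball of radius $R$ about $0$. A finitely supported distribution has the form $E=\sum_be_b(\partial)\delta_b$ with polynomials $e_b$, and its *order* is $\max_b\deg e_b$. Let $J(R)$ be the least order of such an $E$ with

$$E*k=\delta\quad\text{on }B_R,\tag{1.2}$$

where $J(R)=\infty$ if there is none.

Equation (1.2) is a restatement of the inversion problem. If (1.1) recovers all smooth $f$ supported in $B_R$, freezing its coefficients at $x=0$ gives (1.2). Conversely, (1.2) gives $f=\chi\cdot(E*g)$ for all $f$ supported in a given compact set of diameter less than $R$, with a suitable smooth cut-off $\chi$.

We will show that $J(R)$ is finite for all $R$ if and only if the Laplace transform of $k$ can be written as

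$$\tilde k(z):=\int e^{-\langle x,z\rangle}k(dx)=\frac1{q(z)}\sum_{j=1}^mp_j(z)\,e^{-\langle a_j,z\rangle},\tag{1.3}$$

with distinct $a_j\in\mathbb R^d$, a polynomial $q$, and polynomials $p_j$ that have no common zero in $\mathbb C^d$. If these $p_j$ are constants, then $J(R)=\deg q$. If they are not, then $J(R)$ is of exact order $R$ as $R\to\infty$. Real zeros of $\tilde k$ are thus harmless as such. What obstructs the inversion is a zero shared by all the $p_j$.

The main difficulty is that (1.2) says nothing about $E*k$ outside $B_R$. Division theorems for exponential polynomials, like that of Berenstein & Dostal (1974), therefore do not apply. Nor can the equation be solved recursively for $k$, since the shifts may surround the ball and generate a dense group.

After the examples of Section 2, we prove in Section 3 that (1.2) for a single $R>\Delta$ already forces the form (1.3). Section 4 determines the behaviour of $J(R)$ for kernels of that form, and Section 5 applies the result to uniform distributions. Section 6 treats fractional derivatives on the line. Section 7 shows that the classification governs every estimator based on a few narrow windows, linear or not.

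## 2 Examples

We call $k$ an *exponential spline* if (1.3) holds with nonzero polynomials $q$ and $p_j$, common zeros being allowed. Equivalently,

$$q(\partial)k=N:=\sum_{j=1}^mp_j(\partial)\delta_{a_j}.\tag{2.1}$$

The *knots* $a_j$ lie in $\Sigma$. We always cancel the factors common to $q$ and all the $p_j$, and call the result the *reduced* representation. If also $q'(\partial)k=N'$ with $N'$ finitely supported, then $q'(\partial)N=q(\partial)N'$. Hence $q$ divides every $q'p_j$, and so $q$ divides $q'$. In particular the reduced representation is unique up to a constant factor.

We say that $k$ is of

- *type I* if it is an exponential spline and all $p_j$ are constant;
- *type II* if it is an exponential spline and the $p_j$ are not all constant but have no common zero in $\mathbb C^d$;
- *type III* in all other cases.

**Example 2.1** The kernels in Section 4 of Hall et al. (2001) are of type I, with $q$ a power of $z$. So are the truncated exponential density and the raised cosine $(1-\cos2\pi x)\mathbf 1_{[0,1]}(x)$, the latter with $q=z(z^2+4\pi^2)$. In $\mathbb R^d$ the box splines are of type I, since their transforms are products of factors $(1-e^{-\langle v,z\rangle})/\langle v,z\rangle$.

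**Example 2.2** The ramp $2x\mathbf 1_{[0,1]}(x)$ and the Epanechnikov kernel $6x(1-x)\mathbf 1_{[0,1]}(x)$ have transforms

$$\frac{2\{1-(1+z)e^{-z}\}}{z^2}\qquad\text{and}\qquad\frac{6\{(z-2)+(z+2)e^{-z}\}}{z^3}.$$

Both are of type II. For the ramp, a truncated geometric series solves (1.2). For the Epanechnikov kernel such a series would require division by $z-2$ or $z+2$. An inverse of the form (1.1) nevertheless exists.

**Example 2.3** Let $B$ be the fourfold convolution of the boxcar and let $k=B+B''/12$. This is a density, because $B''\ge0$ outside $[1,3]$, while $B\ge1/6$ and $B''\ge-2$ on $[1,3]$. Its transform is $(1+z^2/12)(1-e^{-z})^4/z^4$. Hence this continuous, piecewise cubic kernel is of type III.

**Example 2.4** The truncated normal and semicircle densities satisfy no nontrivial linear differential equation with constant coefficients inside their supports, so they are not exponential splines. Neither is a rotation invariant density with bounded support when $d\ge2$. Indeed, its finite set of knots would be rotation invariant and hence equal to $\{0\}$. Its transform would be rational and entire, and therefore a polynomial, which is impossible for a density.

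## 3 Why the kernel must be a spline

In Section 7 the known total mass of a density will act as one extra datum. We therefore prove the negative results under the weaker hypothesis

$$E*k=\delta+c\quad\text{on }B_R,\ \text{for some constant }c.\tag{3.1}$$

Let $J_0(R)\le J(R)$ be the least order of a finitely supported solution of (3.1).

We begin by showing that a difference equation with a boundedly supported solution also has a finitely supported one. The comparison of a volume with its boundary in the proof is the idea behind the Garden of Eden theorem (Moore (1962), Ceccherini-Silberstein & Coornaert (2006)). For functions on $\mathbb R^d$ with values in a field, $e$ being finitely supported, write $(e*\kappa)(x):=\sum_be(b)\kappa(x-b)$.

**Lemma 3.1** *Let $\mathbb F$ be a field and let $e:\mathbb R^d\to\mathbb F$ be finitely supported. Let $\kappa:\mathbb R^d\to\mathbb F$ vanish outside $\Sigma$, but not identically. Suppose $e*\kappa=0$ on $V+B_\varepsilon$, where $V\subset\mathbb R^d$ and $\varepsilon>0$. Then there is a function $\phi\ne0$, supported by a finite subset of $\Sigma+B_\varepsilon$, with $e*\phi=0$ on $V$.*

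*Proof.* Let $G$ be the group generated by the support of $e$, and let $\|\cdot\|$ be the word length on $G$ with respect to these generators and their negatives. As $G$ is countable, some real linear form $\ell$ is injective on it. Let $x_0\in\Sigma$ maximize $\ell$ on the closure of $\{\kappa\ne0\}$. Put

$$\Gamma:=\{y\in G:x_0+y\in\Sigma+B_\varepsilon\},\qquad\gamma(r):=\#\{y\in\Gamma:\|y\|\le r\}.$$

Cover the bounded set $\Gamma$ by $M$ balls $t_i+B_{\varepsilon/2}$ with $t_i\in\Gamma$, and let $l:=\max\|t_i\|$. Since $\gamma(0)=1$ and $\gamma$ grows at most polynomially, there is an integer $r\ge0$ with

$$\gamma(r+l+2)<(1+1/M)\,\gamma(r).$$

One of the $M$ balls contains at least $\gamma(r)/M$ of the points counted by $\gamma(r)$. Subtracting its centre, we see that the first of the sets

$$H:=\{y\in G:|y|<\varepsilon/2,\ \|y\|\le r+l\},\qquad H':=\{y\in\Gamma:r+l<\|y\|\le r+l+2\}$$

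has at least $\gamma(r)/M$ elements. The second has fewer, by the choice of $r$.

Choose $x_1$ with $\kappa(x_1)\ne0$ so close to $x_0$ that $|x_1-x_0|<\varepsilon/2$ and that $\ell(x_0-x_1)$ is smaller than all gaps between the values of $\ell$ on $H$. For $h\in H$ let $\kappa_h(x):=\kappa(x-x_0-h+x_1)$. This is a translate of $\kappa$ by less than $\varepsilon$. Hence it vanishes outside $\Sigma+B_\varepsilon$, and $e*\kappa_h=0$ on $V$. Moreover, for $h,h'\in H$,

$$\kappa_h(x_0+h)\ne0,\qquad\kappa_h(x_0+h')=0\quad\text{if }\ell(h')>\ell(h).\tag{3.2}$$

Because $\#H>\#H'$, some nontrivial linear combination $\tau$ of the $\kappa_h$ vanishes on $x_0+H'$. By the triangularity (3.2), $\tau$ does not vanish identically on $x_0+H$.

Let $\phi$ equal $\tau$ on the finite set $A:=x_0+\{y\in G:\|y\|\le r+l\}$, and $0$ elsewhere. Then $\phi\ne0$, and $\phi=\tau$ even on $A':=x_0+\{y\in G:\|y\|\le r+l+2\}$. Take $x\in V$ and consider the points $x-b$ with $e(b)\neq0$. If none lies in $A$, then $(e*\phi)(x)=0$. If one does, they all lie in $A'$, and $(e*\phi)(x)=(e*\tau)(x)=0$. $\square$

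Now suppose that (3.1) holds with $R>\Delta$. We apply the lemma to the germs of $k$. Let $W$ be the space of germs at $0$ of distributions, modulo the germs $p(\partial)\delta$. It is a module over $\mathbb C[z]=\mathbb C[z_1,\dots,z_d]$, with $z_i$ acting as $\partial_i$. Let $[k]_x\in W$ be the class of $k(x+\bullet)$. Then (3.1) implies

$$\sum_be_b\cdot[k]_{x-b}=[c],\qquad x\in B_R.\tag{3.3}$$

Assume that some $[k]_x$ is annihilated by no nonzero polynomial. It then remains nonzero in the vector space $W\otimes_{\mathbb C[z]}\mathbb C(z)$. So there is a $\mathbb C[z]$-linear map $\lambda:W\to\mathbb C(z)$ for which $\kappa(x):=\lambda([k]_x)$ is not identically zero. Clearly $\kappa$ vanishes outside $\Sigma$. Since $z_1\cdot[c]=0$, we have $\lambda([c])=0$, and (3.3) becomes $e*\kappa=0$ on $B_R$, where $e(b):=e_b$.

Choose $\varepsilon>0$ with $\Delta+3\varepsilon<R$. Put $O:=\Sigma+B_\varepsilon$ and $V:=B_{\Delta+2\varepsilon}$, so that $O-O\subset V$. Apply Lemma 3.1 with $\mathbb F=\mathbb C(z)$, and multiply $\phi$ by a common denominator of its values. This yields a nonzero, finitely supported distribution

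$$\Phi:=\sum_x\phi(x)(\partial)\,\delta_x,\qquad\operatorname{supp}\Phi\subset O,\qquad E*\Phi=0\ \text{ on }V.$$

On the open set $O$ we can now evaluate a triple convolution in two ways:

$$0=k*(E*\Phi)=\Phi*(E*k)=\Phi+\text{constant}.\tag{3.4}$$

This is impossible for a nonzero distribution with finite support in $O$.

Hence every $x\in\Sigma$ has a neighbourhood in which $q_x(\partial)k$ is supported by $\{x\}$, for some polynomial $q_x\ne0$. Finitely many of these neighbourhoods cover $\Sigma$. If $q$ is the product of the corresponding $q_x$, then $q(\partial)k$ has finite support. We have proved the following.

**Theorem 3.1** *Let $k\neq0$ be a compactly supported distribution on $\mathbb R^d$. If $J_0(R)<\infty$ for some $R>\Delta$, then $k$ is an exponential spline.*

**Remark 3.1** The threshold $\Delta$ cannot be replaced by a smaller multiple of $\Delta$. If $\psi$ is any density on $[1-\varepsilon,1]$ and $k=\frac12(\delta+\psi)$, then $E=2\delta$ solves (1.2) with $R=1-\varepsilon$.

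Compact support is also needed. Let $\psi$ be any density on $[0,1]$ and let $k=\frac12\delta+\sum_{j\ge1}2^{-j-1}\psi(\bullet-2^j)$. For every $R$, equation (1.2) is solved by $E=2\delta-2\sum_{j\ge1,\,2^j<R}2^{l-j}\delta_{2^j-2^l}$ with $l$ large.

## 4 Exact inverses of exponential splines

Let $k$ have the reduced representation (2.1). Denote by $\mathcal G$ the convolution algebra of finitely supported complex measures on $\mathbb R^d$. It is an integral domain, as one sees by ordering $\mathbb R^d$ lexicographically. Let $L$ be its field of fractions. We identify the finitely supported distributions with the polynomial ring $\mathcal G[z]\subset L[z]$ and write their convolutions as products.

Applying $q(\partial)$ to (3.1) gives $EN=q+q(0)c$ on $B_R$, where the last term denotes a constant function. It must vanish, because the other terms have finite support. Thus (3.1) implies

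$$EN=q+\rho,\qquad\rho\in\mathcal G[z],\quad\operatorname{supp}\rho\cap B_R=\emptyset.\tag{4.1}$$

*Common zeros.* Suppose that $J_0(R)<\infty$ for all $R$ and that all $p_j$ vanish at some $\zeta\in\mathbb C^d$. We derive a contradiction by duality in finite-dimensional quotient rings, in the spirit of the work of Heinzer & Huneke (1997) on content ideals.

Let $I_s$ be the ideal of $L[z]$ generated by $(z_1-\zeta_1)^s,\dots,(z_d-\zeta_d)^s$. A polynomial belongs to $I_s$ precisely if the coefficients of $(z-\zeta)^\gamma$ vanish whenever $\max_i\gamma_i<s$. We claim that

$$w\in L[z],\ \ Nw\in I_s\quad\Longrightarrow\quad qw\in I_s.\tag{4.2}$$

Clearing denominators, we may take $w\in\mathcal G[z]$. Use (4.1) with $R$ larger than the diameter of $\operatorname{supp}w$. Then $qw+\rho w=ENw\in I_s$. The two terms on the left have disjoint supports in $\mathbb R^d$, so each belongs to $I_s$. This proves (4.2).

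On the finite-dimensional $L$-space $L[z]/I_s$, let $(u,w)$ be the coefficient of $\prod_i(z_i-\zeta_i)^{s-1}$ in $uw$. This bilinear form is nondegenerate, and multiplication by $N$ is symmetric with respect to it. The range of this multiplication is therefore the orthogonal complement of its kernel. By (4.2), $q$ is orthogonal to the kernel. Hence $q\in(N)+I_s$ for every $s$.

By Krull's intersection theorem, $N$ divides $vq$ for some $v\in L[z]$ with $v(\zeta)\ne0$. Since $N(\zeta)=0$, some irreducible factor $\pi$ of $N$ vanishes at $\zeta$. It cannot divide $v$, so it divides $q$. Polynomials irreducible over $\mathbb C$ stay irreducible over every extension field, so we may take $\pi\in\mathbb C[z]$.

Write $N=\pi N'$. Apply to the coefficients a $\mathbb C$-linear map $L\to\mathbb C$ that extends the map $\mu\mapsto\mu(\{a_j\})$ on $\mathcal G$. It follows that $\pi$ divides $p_j$, for every $j$. This contradicts reducedness. As $J_0$ is nondecreasing, we conclude that

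$$\text{if the }p_j\text{ have a common zero, then }J_0(R)=\infty\text{ for all large }R.\tag{4.3}$$

*Lower bounds for the order.* The terms of (4.1) at the origin give $\sum_je_{-a_j}p_j=q$. Consequently

$$J_0(R)\ge\deg q\quad\text{for type I}.\tag{4.4}$$

Next let $k$ be of type II, so that $m\ge2$ and $\Delta>0$, and let (4.1) hold with $E$ of order $J$. Restrict all polynomials to a line $z=\zeta+t\eta$ on which $q\not\equiv0$ and some $p_j$ is nonconstant. This enlarges neither degrees nor supports. Now $N=\sum_{i=0}^DN_it^i$ with $D\ge1$ and $N_D\ne0$, where the $N_i\in\mathcal G$ are supported by the knots.

The polynomial $N$ does not divide $q$ in $L[t]$. Otherwise it would have a root in $\mathbb C$, and that root would give a common zero of the $p_j$. Hence there is an $L$-linear map $\lambda:L[t]\to L$, namely one of the coefficients of the remainder modulo $N$, with $\lambda(q)\ne0$. The values $w_l:=\lambda(t^l)$ are $0$ or $1$ for $l<D$, and

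$$w_{l+D}=-\sum_{i<D}\frac{N_i}{N_D}\,w_{l+i},\qquad l\ge0.$$

By induction, $w_{l+D}$ is a polynomial of degree at most $l+1$ in the ratios $N_i/N_D$. For $l\le J+D$, therefore, $N_D^{J+1}w_l$ is an integer combination of products of exactly $J+1$ of the $N_i$. It belongs to $\mathcal G$ and is supported by the set $Z$ of sums of $J+1$ knots.

Both $q$ and $\rho$ have degree at most $J+D$, being parts of $EN$ with disjoint supports. Since $\lambda(EN)=0$,

$$N_D^{J+1}\lambda(q)=-N_D^{J+1}\lambda(\rho).$$

The left side is nonzero and supported by $Z$. The right side is supported by $Z+\operatorname{supp}\rho$. It follows that $R\le\operatorname{diam}Z\le(J+1)\Delta$, that is,

$$J_0(R)\ge R/\Delta-1\quad\text{for type II}.\tag{4.5}$$

*Construction of the inverse.* We need a substitute for the geometric series in which no knot plays a special role. For $\gamma\in\mathbb Z^m$ write $\gamma\cdot a:=\sum_j\gamma_ja_j$.

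**Lemma 4.1** *Let $a_1,\dots,a_m\in\mathbb R^d$ be distinct. There is a constant $C_0>0$ with the following property. If $R\ge1$ and $\alpha$ is a multi-index with $s:=|\alpha|\ge C_0R$, then there is a homogeneous complex polynomial $Q_\alpha$ of degree $s-1$ such that*

$$(y_1+\dots+y_m)\,Q_\alpha(y)-y^\alpha$$

*contains only monomials $y^\gamma$ with $|(\gamma-\alpha)\cdot a|\ge R$.*

*Proof.* Projecting onto a line that separates the $a_j$, we may assume $d=1$. Give the polynomials the Fischer inner product, for which the monomials are orthogonal and $\|y^\gamma\|^2=\gamma!$. It is invariant under orthogonal changes of variables, and $\partial_j$ is adjoint to multiplication by $y_j$. Put $\Lambda:=\sum_j\partial_j$.

Suppose that $Q_\alpha$ does not exist. Then the multiples of $\sum_jy_j$ and the monomials with $|(\gamma-\alpha)\cdot a|\ge R$ do not span the homogeneous polynomials of degree $s$. So there is such a polynomial $P$ with $\|P\|=1$ and $\Lambda P=0$, which contains only monomials with $|(\gamma-\alpha)\cdot a|<R$. The operator

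$$\Theta:=\sum_ja_jy_j\partial_j-\alpha\cdot a$$

multiplies $y^\gamma$ by $(\gamma-\alpha)\cdot a$. Hence $\|\Theta^lP\|\le R^l$, and $e^{i\tau\Theta}$ is an isometry for real $\tau$.

Take orthonormal coordinates $u$ with $u_1=m^{-1/2}\sum_jy_j$, so that $\Lambda=\sqrt m\,\partial/\partial u_1$. If a polynomial $P'$ has degree at most $l$ in $u_1$, then $\|\Lambda P'\|\le\sqrt{ml}\,\|P'\|$. Now $P$ does not involve $u_1$, and $\Theta$ raises the degree in $u_1$ by at most one. Thus $\Theta^lP$ has degree at most $l$ in $u_1$.

Let $0\le\tau\le1$ and $l_0:=\lceil6R\rceil$. In the series $e^{i\tau\Theta}P=\sum_l(i\tau)^l\Theta^lP/l!$, the term with index $l>l_0$ has norm at most $(eR/l)^l\le2^{-l}$. The sum of the terms with $l\le l_0$ therefore has norm at most $2$, and

$$\|\Lambda e^{i\tau\Theta}P\|\le2\sqrt{ml_0}+\sum_{l>l_0}\sqrt{ml}\,2^{-l}\le C_1\sqrt R,$$

with $C_1$ depending only on $m$. On the other hand, $\Lambda e^{i\tau\Theta}=e^{i\tau\Theta}\sum_je^{i\tau a_j}\partial_j$. Let $c_1>0$ be the smallest eigenvalue of the Gram matrix of the functions $e^{i\tau a_j}$ in $L^2([0,1])$. Then

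$$C_1^2R\ge\int_0^1\Big\|\sum_je^{i\tau a_j}\partial_jP\Big\|^2d\tau\ge c_1\sum_j\|\partial_jP\|^2=c_1s.$$

This is false if $C_0>C_1^2/c_1$. $\square$

If the $p_j$ have no common zero, the Nullstellensatz provides polynomials $b_j$ with $\sum_jb_jp_j=1$. For type I we take them constant. With $R\ge1$ and $s:=\lceil C_0R\rceil$, put

$$E':=\sum_{|\alpha|=s}\binom s\alpha b^\alpha\,\delta_{-\alpha\cdot a}\,Q_\alpha(p_1\delta_{a_1},\dots,p_m\delta_{a_m}).\tag{4.6}$$

Under the substitution $y_j=p_j\delta_{a_j}$, the sum $\sum_jy_j$ becomes $N$ and $y^\gamma$ becomes $p^\gamma\delta_{\gamma\cdot a}$. So on $B_R$ we have

$$E'N=\sum_{|\alpha|=s}\binom s\alpha b^\alpha p^\alpha\,\delta=\delta.$$

Thus $E:=qE'$ solves (1.2), and its order is at most $\deg q+s(\max_j\deg b_j+\max_j\deg p_j)$. Together with Theorem 3.1 and (4.3)–(4.5), this completes the classification.

**Theorem 4.1** *Let $k\ne0$ be a compactly supported distribution on $\mathbb R^d$.*

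*(i) If $k$ is of type I, then $J_0(R)=J(R)=\deg q$ for all $R>0$.*

*(ii) If $k$ is of type II, there is a constant $C$, depending on $k$, such that*

$$R/\Delta-1\le J_0(R)\le J(R)\le CR,\qquad R\ge1.$$

*(iii) If $k$ is of type III, then $J_0(R)=J(R)=\infty$ for all sufficiently large $R$. If $k$ is not an exponential spline, this holds for all $R>\Delta$.*

## 5 Boxcars in several dimensions

We next ask which uniform distributions can be inverted like the boxcar. This requires a description of exponential splines in the time domain. Its ingredients are familiar from the theory of exponential polynomials (Berenstein & Yger (1988)) and of exponential box splines (Ron (1988)). We include the argument.

First, the reduced denominator $q$ is a constant times a product of factors $\langle v_i,z\rangle-c_i$ with real $v_i\ne0$. This is clear for $d=1$. For $d\ge2$, let $\pi$ be an irreducible factor of $q$, with zero set $Y$. Since $\tilde k$ is entire, $\sum_jp_je^{-\langle a_j,z\rangle}$ vanishes on $Y$. By reducedness, some $p_j$ does not vanish identically there.

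Suppose that none of the forms $\langle a_i-a_j,z\rangle$, $i\ne j$, is constant on $Y$. A generic plane section of $Y$ through a generic point gives a germ of an algebraic curve $z(t)$ along which all these forms are nonconstant and that $p_j$ is nonzero. With $\ell_j(t):=\langle a_j,z(t)\rangle$, the functions $e^{-\ell_j}$ are then linearly dependent over the algebraic functions of $t$. Write a shortest relation as

$$1+\sum_{j}r_je^{\ell_i-\ell_j}=0,\qquad r_j\ne0,\quad j\neq i.$$

Its derivative is a shorter relation, so every $r_je^{\ell_i-\ell_j}$ is constant. This makes $e^w$ an algebraic function of $w$, which is absurd. Hence some $\langle a_i-a_j,z\rangle-c$ vanishes on $Y$, and $\pi$ is a constant multiple of it.

Changing signs and rescaling, we may take $q=\prod_i(\langle v_i,z\rangle-c_i)$ with all $v_i$ in one open half-space. The measure $T_i:\varphi\mapsto\int_0^\infty e^{c_it}\varphi(tv_i)\,dt$ is a fundamental solution for the $i$-th factor. Hence

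$$k=T*N,\qquad T:=T_1*T_2*\cdots.\tag{5.1}$$

For real $\xi\ne0$, let $q_\xi$ be the product of the factors with $\langle v_i,\xi\rangle\ne0$. The operator $q_\xi(\partial)$ is noncharacteristic at $\xi$, and $q_\xi(\partial)T$ is supported by the proper subspace spanned by the remaining $v_i$. Outside these finitely many subspaces $T$ therefore has empty wave front set. It follows that $k$ is smooth outside a finite union of hyperplanes.

Now let $k$ be uniform on a set $\Omega$, and suppose that it is an exponential spline. Being two-valued, $k$ is constant on each cell of this arrangement of hyperplanes. So for every $x$, the function $k(x+\bullet)$ agrees near $0$ with a function that is homogeneous of degree $0$. Germs of homogeneous distributions of different degrees are linearly independent. We may therefore separate degrees in (2.1) near each point, and obtain

$$q^{(l)}(\partial)k=\sum_jp_j^{(l-d)}(\partial)\delta_{a_j}\qquad\text{for all }l,$$

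where superscripts denote homogeneous components. By Section 2, $q$ divides each $q^{(l)}$. Thus $q$ is homogeneous, and all $p_j$ are homogeneous of degree $\deg q-d$.

If $\deg q>d$, the origin is a common zero of the $p_j$ and $k$ is of type III. If $\deg q=d$, then $q=\prod_{i=1}^d\langle v_i,z\rangle$ and the $p_j$ are constant. The $v_i$ form a basis, since otherwise (5.1) would be supported by a null set. So $T$ is a multiple of the indicator of the cone they generate, and $k$ is constant on the cells of a finite rectangular grid in this basis. Conversely, if $\Omega$ is a finite union of coordinate boxes, then $\partial_1\cdots\partial_d\mathbf 1_\Omega$ is a finite combination of point masses. We arrive at the following result.

**Theorem 5.1** *Let $k$ be uniform on a bounded measurable set $\Omega\subset\mathbb R^d$ of positive measure. If $\Omega$ is, up to a null set, a linear image of a finite union of coordinate boxes, then $J(R)=d$ for all $R$. Otherwise $J(R)=\infty$ for all large $R$. For a convex body, the first case occurs if and only if it is a parallelepiped.*

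In particular, triangles, regular hexagons and discs are all of type III.

## 6 Inverses with fractional derivatives

Hall et al. (2001) also consider the Abel kernel of Wicksell's problem, whose inversion involves a derivative of order one half. This suggests admitting fractional orders. In this section $d=1$ and $k$ is real.

Let $\mathcal R$ be the class of compactly supported distributions $e$ whose Fourier transform has termwise differentiable asymptotic expansions

$$\hat e(t)\sim\sum_{i\ge0}c_i^\pm|t|^{\mu_i},\quad t\to\pm\infty,\qquad\mu_0>\mu_1>\cdots\to-\infty.\tag{6.1}$$

By a *fractional derivative* we mean convolution with such an $e$, that is, a classical pseudodifferential operator with constant coefficients. Its order, which may be negative, is the largest exponent with a nonzero coefficient.

We use three standard facts about symbols. Members of $\mathcal R$ are smooth away from $0$. Every pair of formal series (6.1) occurs. Both series vanish if and only if $e\in C_c^\infty$. The formal series form a field $\mathbb K$, so that $\mathcal R/C_c^\infty$ is the ring $\mathbb K\times\mathbb K$. We consider finite sums

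$$E=\sum_be_b*\delta_b,\qquad e_b\in\mathcal R,\tag{6.2}$$

whose order is the largest order of the $e_b$.

Suppose that $E*k-\delta$ is smooth on $B_R$ for some $R>\Delta$. Let $W$ now be the space of germs at $0$ of distributions, modulo the germs of members of $\mathcal R$. Convolution with $e\in\mathcal R$ does not enlarge singular supports, so it makes $W$ a module over $\mathbb K\times\mathbb K$. Thus $W=W^+\oplus W^-$ is a sum of two vector spaces over $\mathbb K$, and $\sum_be_b\cdot[k]_{x-b}=0$ for $x\in B_R$.

If some $[k]_x$ had a nonzero component, say in $W^+$, we could apply a $\mathbb K$-linear functional and then Lemma 3.1, with $O$ and $V$ as in Section 3. Realizing the pairs $(\phi(x),0)$ by members of $\mathcal R$ gives a sum $\Phi$ of the form (6.2), with nonempty singular support in $O$, such that $E*\Phi$ is smooth on $V$. Modulo smooth functions we then have $0=k*(E*\Phi)=\Phi*(E*k)=\Phi$ on $O$, a contradiction. So all $[k]_x$ vanish. The singularities of $k$ are therefore isolated, hence finite in number, and

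$$k=\sum_{j=1}^mk_j*\delta_{a_j},\qquad k_j\in\mathcal R,\qquad k\notin C^\infty.\tag{6.3}$$

Conversely, assume (6.3) with distinct $a_j$. We may take the $k_j$ real, so that their two series are complex conjugates. Let $-\beta$ be the largest of their orders, attained by $k_1$, say. Then $k_1$ has an inverse of order $\beta$ in $\mathbb K\times\mathbb K$, and the elements $p_j:=k_1^{-1}k_j$ have order at most $0$, with $p_1=1$. Apply Lemma 4.1 with radius $R+1$ and $\alpha=(s,0,\dots,0)$. Any representative $E_0$ of

$$k_1^{-1}\,\delta_{-sa_1}\,Q_\alpha(p_1\delta_{a_1},\dots,p_m\delta_{a_m})$$

has order at most $\beta$, and $\rho:=E_0*k-\delta$ is smooth on $B_{R+1}$.

It remains to remove $\rho$. As $R$ is arbitrary, we have just shown that a compactly supported distribution $v$ is smooth whenever $k*v$ is. For a compactly supported $k$ with this property, $k*C^\infty=C^\infty$ (Ehrenpreis (1960); Hörmander (1983), Sections 16.3 and 16.5). Choose a smooth $w$ with $k*w=\rho$ on $B_R$, and cut it off far away. Then $E:=E_0-w$ is of the form (6.2) and solves (1.2).

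No solution has smaller order, because the singularity of (1.2) at the origin gives $\sum_je_{-a_j}k_j=1$ in $\mathbb K\times\mathbb K$. This proves the next theorem.

**Theorem 6.1** *For a real, compactly supported distribution $k\neq0$ on $\mathbb R$, the following are equivalent:*

*(a) equation (1.2) has a solution of the form (6.2) for some $R>\Delta$;*

*(b) it has such a solution for every $R>0$;*

*(c) $k$ is of the form (6.3).*

*In that case the least order of a solution equals $\beta$ for every $R>0$.*

**Example 6.1** Condition (6.3) covers every compactly supported, nonsmooth density that is piecewise smooth apart from finitely many power singularities. The singular points may be incommensurable, and the strongest singularity may lie in the interior. The truncated normal, semicircle and Epanechnikov kernels have $\beta=1$, $3/2$ and $2$, respectively. The Epanechnikov kernel thus has fractional inverses of order $2$ on every support, whereas its inverses of the form (1.1) have unbounded order.

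## 7 Estimation from finitely many windows

Let $k$ be a compactly supported probability distribution on $\mathbb R^d$, and let $X_1,\dots,X_n$ be i.i.d. with density $g=k*f$. Here $f$ belongs to the class $\mathcal F_R$ of continuous densities with compact support in $B_R$. Fix widths $0<h_n\le n^{-\gamma}$, for some $\gamma>0$.

A *window estimator* uses $X_i$ only if it lies in $S+B_{h_n}$, where $S$ is a finite set that does not depend on $n$. Of the other observations it knows only that they fell outside. Apart from this it may be any function of the data. We ask when such an estimator can be consistent for $f(0)$.

Suppose first that $J_0:=J_0(R)$ is finite, and let $E$ be a solution of (3.1) of that order. Taking real parts, we may assume that $E$ and $c$ are real. Take a smooth density $\varphi$ with compact support in $B_1$, put $\varphi_h:=h^{-d}\varphi(\bullet/h)$, and define

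$$\hat f_n:=\frac1n\sum_{i=1}^n(E*\varphi_{h_n})(-X_i)-c.\tag{7.1}$$

This is a window estimator with $S=-\operatorname{supp}E$. For large $n$ the density $f*\varphi_{h_n}$ is supported in $B_R$, so that

$$\mathbf E\hat f_n=(f*\varphi_{h_n})(0)\to f(0),\qquad\mathbf{Var}\,\hat f_n\le\frac{\|g\|_\infty}n\|E*\varphi_{h_n}\|_2^2=O\big(n^{-1}h_n^{-2J_0-d}\big).$$

Hence (7.1) is consistent if $nh_n^{2J_0+d}\to\infty$.

In all other cases, including $J_0=\infty$, there is an integer $0\le j\le J_0$ for which $nh_n^{2j+d}$ is bounded along a subsequence. Let $S$ be any finite set, and consider on the real space $C_c^\infty(B_R)$ the finitely many functionals

$$u\mapsto\int u,\qquad u\mapsto\partial^\alpha(k*u)(x),\quad x\in S,\ |\alpha|<j.$$

Evaluation at $0$ is not a linear combination of them, since that would be a solution of (3.1) of order less than $J_0$. So they all vanish at some $u$ with $u(0)=1$.

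Choose a smooth $f_0\in\mathcal F_R$ that is positive on $\operatorname{supp}u$, and $\theta>0$ so small that $f_1:=f_0+\theta u\in\mathcal F_R$. The continuous function $k*f_0$ is positive, and hence bounded below, on the compact set $\Sigma+\operatorname{supp}u$, which supports $k*u$. On $U_n:=S+B_{h_n}$ we have $k*u=O(h_n^j)$. The chi-square divergence between the laws of one censored observation under $f_1$ and $f_0$ is therefore

$$\chi_n^2=\theta^2\int_{U_n}\frac{(k*u)^2}{k*f_0}+\theta^2\,\frac{\big(\int_{U_n}k*u\big)^2}{1-\int_{U_n}k*f_0}=O(h_n^{2j+d}).$$

By the Cauchy–Schwarz inequality, every event $A$ determined by the censored sample satisfies $\mathbf P_1(A)^2\le(1+\chi_n^2)^n\,\mathbf P_0(A)$. The factor is bounded along the subsequence. An estimator that is consistent under $f_0$ thus converges to $f_0(0)\ne f_1(0)$ under $f_1$ along that subsequence. We have obtained the following criterion.

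**Theorem 7.1** *Let $k$ be a compactly supported probability distribution on $\mathbb R^d$, and let $0<h_n\le n^{-\gamma}$ for some $\gamma>0$. A sequence of window estimators converging in probability to $f(0)$ for every $f\in\mathcal F_R$ exists if and only if*

$$J_0(R)<\infty\qquad\text{and}\qquad nh_n^{2J_0(R)+d}\to\infty.\tag{7.2}$$

**Example 7.1** Take $h_n=n^{-\gamma}$ and combine (7.2) with Theorem 4.1. For type I, consistency is possible precisely when $\gamma<1/(2\deg q+d)$, whatever the support. For type II, the critical value of $\gamma$ is positive but of exact order $1/R$. For type III, no $\gamma>0$ will do once $R$ is large. With truncated normal errors, or errors uniform on a disc, this happens as soon as $R>\Delta$. In particular, one and the same $\gamma>0$ serves for all supports if and only if $k$ is of type I.

**Remark 7.1** The inverses of Theorems 4.1(i) and 6.1 can be inserted in the wavelet estimator of Hall et al. (2001), and their calculation of the mean integrated squared error (MISE) carries over. In both cases $|\hat E(t)|\le C(1+|t|)^\beta$, where $\beta:=\deg q$ for type I. Let $f$ be bounded, with $r$ square integrable derivatives and with support in a known compact set of diameter less than $R$. Use a sufficiently smooth, compactly supported scaling function (Daubechies (1992)).

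At a high resolution level $M$, the supports of $O(2^{Md})$ functions $\varphi_{M,l}$ meet that set. For each of them, the sample mean of $(E*\varphi_{M,l}(-\bullet))(-X_i)$ is unbiased for $\langle f,\varphi_{M,l}\rangle$, with variance $O(2^{2M\beta}/n)$. The MISE is thus $O(2^{M(2\beta+d)}/n+2^{-2Mr})$, and a suitable choice of $M$ gives the usual rate $O(n^{-2r/(2r+2\beta+d)})$.
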